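# Pareto Optimality, Clones and Dictatorship in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Two axioms have been proposed for learning reward functions from human feedback: the reward should respect unanimous preferences, and it should be insensitive to near-duplicate responses. Classical voting rules can meet both. We show that for linear rewards learned from rankings, the two can rule out compromise altogether. Suppose that the voters' parameter vectors do not span the feature space, as happens whenever there are fewer voters than features. Then every Pareto optimal rule whose output survives the addition of a sufficiently close duplicate must return the ranking of one of the voters. In every dimension $d\ge2$ the threshold is exact: with at least $d$ voters, some such rule does compromise. Tideman's full independence of clones has a stronger consequence for any number of voters when $d\ge 3$. On all instances in which some candidate is ranked last by everyone, a deterministic Pareto optimal rule obeys one fixed dictator, and a randomized one has the pairwise probabilities of one fixed random dictatorship.

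## 1 Introduction

Reinforcement learning from human feedback (RLHF) turns the judgments of many annotators into a single reward function. Ge et al. [8] proposed to evaluate this step by the axioms of social choice. In their model, *linear social choice*, candidates are feature vectors, and both the voters and the learned reward rank them by linear functions. They showed that the Bradley–Terry–Luce estimator and a broad family of its convex relatives violate *Pareto optimality (PO)* and *pairwise majority consistency (PMC)*. They also designed a rule, Leximax Copeland subject to PO (LCPO), that satisfies both. This suggests that the trouble lies with particular methods, and that better ones can be imported from voting theory. They left open which axioms are compatible in their model, and which guarantees survive when a voting rule is made linear.

One guarantee is of special interest for language models. Responses are sampled, so a dataset contains many paraphrases of the same answer, and their presence should not decide how other answers are ranked. For this reason, Conitzer et al. [5] and Procaccia et al. [17] advocate *independence of clones* [18] for RLHF. In the classical setting this axiom is easy to combine with the others: ranked pairs satisfies it together with PO and PMC [18, 20].

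We therefore ask: *Which linear rules are both Pareto optimal and insensitive to near-duplicates? When can such a rule produce a compromise, that is, a ranking that no voter submitted?*

### 1.1 Our Approach

We allow arbitrary rules. They need not minimize a loss, depend only on pairwise counts, treat voters equally, or be efficiently computable. They may also return several tied rankings.

Our main axiom, *stability*, is a weak form of independence of clones. It asks only that adding one duplicate, sufficiently close to an existing candidate, leave the ranking intact. How close is sufficient may depend on the instance, on the direction of the perturbation, and on the votes.

The axiom has force because a linear ranking depends only on the directions of feature differences. By ordering $c$ and $c+\varepsilon v$, a rule commits to the sign of its parameter vector on $v$, however small $\varepsilon$ is. Stability prevents it from withdrawing such commitments. We use duplicates to search for two commitments such that every voter rejects at least one. A direction outside the voters' span then lets us merge the two into a single commitment that all voters reject.

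### 1.2 Our Results

Let there be $n$ voters, $m$ candidates and $d$ features.

Our main result (Theorem 3.1) concerns profiles that can be represented by parameter vectors that do not span $\mathbb R^d$. On every such profile, a PO and stable rule outputs only rankings submitted by voters. This covers every instance with $n<d$ or $m\le d$. Any compromise on such an instance can be overturned with $O(\log n)$ duplicates.

We next show that the damage can reach many of the original candidates (Theorem 3.5). Suppose that the candidates are affinely independent, that $m\ge 20n^2/\delta^2$, and that the output differs from each voter's ranking on at least $\delta m^2$ pairs. Then duplicates of a single candidate force every PO rule to reverse $\Omega((\delta/n)^4m^2)$ comparisons among the original candidates.

Stability lets the copied voter depend on the instance. Full independence of clones removes this freedom on the instances that have a unanimously last candidate (Theorem 3.7). For $d\ge3$ and every $n$, a deterministic PO rule has a single dictator on all of them. A randomized PO rule that is independent of clones up to an error $\beta$ has, on all of them, pairwise probabilities within $O(\beta)$ of one random dictatorship. The constant does not depend on $n$, $m$ or $d$.

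In Section 4 we show that the spanning condition is sharp. We construct an anonymous, PO and stable rule that, on Gaussian candidates, converges to the average of the voters' unit vectors whenever those vectors span $\mathbb R^d$. Thus, for $d\ge2$, PO and stability permit compromise on some instance if and only if $n\ge d$.

Finally, larger models do not restore majority rule (Theorem B.1). With three voters and $d\ge4$, the axioms PO, PMC and stability are incompatible when voters and rule use any common reward class of bounded capacity that contains the linear functions.

### 1.3 Related Work

The negative results of Ge et al. [8] apply to convex loss minimization and to rules that see only the majority relation. Hollender and Kraiczy [12] extend the former to polynomial rewards and to certain ReLU networks, and recover PO under an idealized uniform distribution of comparisons. Xiao et al. [19] obtain majority guarantees for unrestricted rewards. Other work on the linear model studies the satisfiability of the axioms [16], distortion [7] and sparse elicitation [6]. Our impossibility results place no restriction on the form of the rule.

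Closest in motivation is the work of Procaccia et al. [17], who reweight the maximum likelihood estimator to make it robust to approximate clones; see also the survey [10]. Their rewards are unrestricted, and their annotators are noisy and nearly indifferent between close duplicates. Their positive result is therefore consistent with ours. Stability is an ordinal counterpart of their axiom in the model of [8].

Dictatorship theorems for linear preferences are classical under versions of Arrow's independence of irrelevant alternatives [1, 13]. Stability is much weaker than that axiom, as the anonymous rule of Section 4 shows. Rules that always copy some voter are called generalized dictatorships in binary aggregation, where they arise from requiring consistency with every logical constraint [9].

Several ingredients of our proofs have precedents. Ge et al. [8] use a slightly perturbed copy of a candidate to create a unanimous comparison in a chosen direction. The link between PO and nonnegative combinations of utilities goes back to Harsanyi [11]. Our search for two commitments resembles the pivotal voter argument of Barberà [2]. The proof of Theorem 3.7 follows the coalition-based pattern of Arrow's theorem and its probabilistic relatives [3, 15], and its error bound uses a theorem of Kalton and Roberts [14].

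## 2 The Linear Social Choice Model with Near-Duplicates

Fix a dimension $d$ and a set of voters $V=\{1,\dots,n\}$. We identify candidates with their feature vectors. For a ranking $\sigma$ of finitely many candidates, let
$$R^\sigma=\{\theta\in\mathbb R^d:\ \langle\theta,a-b\rangle>0\text{ whenever }a\succ_\sigma b\}.$$
This is an open convex cone, and $\sigma$ is *feasible* if it is nonempty. A vector in the closure of $R^\sigma$ *weakly induces* $\sigma$.

An *instance* $I$ consists of a list $C$ of $m\ge2$ distinct candidates and a feasible ranking $\sigma_i$ of $C$ for each voter $i$. A *representation* of $I$ is a tuple $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i\in R^{\sigma_i}$ for all $i$.

A *rule* $f$ maps each instance to a nonempty set of feasible rankings. It may use the order of the list. It is *resolute* if it always returns one ranking, and *anonymous* if permuting the voters never changes its output.

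**Definition 2.1 (PO and PMC [8]).** A ranking is *Pareto optimal* if it places $a$ above $b$ whenever all voters do. A rule satisfies PO if all its outputs are Pareto optimal. It satisfies PMC if $f(I)=\{\sigma\}$ whenever the strict majority relation of $I$ is a feasible ranking $\sigma$.

**Definition 2.2 (Flat instance).** An instance is *flat* if it has a representation that does not span $\mathbb R^d$.

Every instance with $n<d$ is flat. So is every instance with $m\le d$, because each $\theta_i$ can be projected onto the span of the differences $a-b$. With any numbers of voters and candidates, an instance is flat if there is one direction in feature space that no voter cares about.

We now introduce duplicates. Given $c\in C$, $v\ne0$, $S\subseteq V$ and a small $\varepsilon>0$, append $c'=c+\varepsilon v$ to the list. Insert $c'$ immediately above $c$ for the voters in $S$, and immediately below $c$ for the others. Call the result $I[c,v,S,\varepsilon]$. We will often use the following consequence of continuity.

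> $(*)$ Suppose that $\boldsymbol\theta$ represents $I$ and $\langle\theta_i,v\rangle\neq0$ for all $i$. Let $S=\{i:\langle\theta_i,v\rangle>0\}$. Then $\boldsymbol\theta$ represents $I[c,v,S,\varepsilon]$ for all sufficiently small $\varepsilon$.

**Definition 2.3 (Stability).** A rule $f$ is *stable* if for all $I$, $\tau\in f(I)$, $c$, $v$ and $S$, there is $\varepsilon_0>0$ with the following property. Whenever $\varepsilon<\varepsilon_0$ and the voters' rankings in $I'=I[c,v,S,\varepsilon]$ are feasible, some $\tau'\in f(I')$ becomes $\tau$ after deleting $c'$, or after deleting $c$ and renaming $c'$ as $c$.

The usual independence of clones for rankings is stronger. It applies at every distance, and it specifies that the higher of the two copies takes the place of $c$.

Stability also follows from simple continuity requirements. It holds if the rule outputs rewards without ties and the rewards of the old candidates converge to their old values as $\varepsilon\to0$. For a randomized rule, it holds for the support if the distribution over rankings of the old candidates converges in the same way.

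**Example 2.4.** This example adapts a profile from [8, Appendix B]. Let $w=0$, $a=e_1$, $b=e_2$ and $c=e_3$ in $\mathbb R^3$. Voters with vectors $(4,-1,-2)$, $(-1,4,-2)$ and $(-1,-2,4)$ submit
$$a\succ w\succ b\succ c,\qquad b\succ w\succ a\succ c,\qquad c\succ w\succ a\succ b.$$
The majority ranking $w\succ a\succ b\succ c$ is feasible, so a PMC rule returns it.

Now add $c'=c+\varepsilon(1,1,1)$. All voters prefer $c'$ to $c$, so PO forces the coordinates of the output vector to have a positive sum. Then $a$, or $b$, or both of $c$ and $c'$, must overtake $w$. One duplicate of the losing candidate has changed the winner. In particular, LCPO is not stable.

## 3 Impossibility Results

### 3.1 Stable Rules

Example 2.4 might suggest that majority rule is to blame. Our main theorem shows that on flat instances the problem affects every compromise.

**Theorem 3.1.** *If a rule $f$ satisfies PO and stability, then $f(I)\subseteq\{\sigma_1,\dots,\sigma_n\}$ for every flat instance $I$.*

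*Proof.* Suppose that some $\tau\in f(I)$ differs from every $\sigma_i$. Let $\boldsymbol\theta$ be a representation of $I$ that does not span $\mathbb R^d$.

We first set aside a candidate to be duplicated. Each $\theta_i$ is nonzero, so there is a vector $v$ orthogonal to none of them. Using $(*)$, add a close duplicate of any candidate in direction $v$. The new instance is still represented by $\boldsymbol\theta$, and stability gives an output $\tau'$. Let $s$ be the copy whose deletion turns $\tau'$ into $\tau$, up to renaming. Deleting $s$ also turns the ranking of each voter $i$ into $\sigma_i$. Hence $\tau'$ disagrees with each voter on some pair that does not involve $s$.

A *state* is an instance containing $s$, together with one of the outputs of $f$ on it. A state *accepts* a vector $g$ if $g$ is a nonempty positive combination of differences $a-b$, where $a,b\ne s$ and the output ranks $a$ above $b$. Positive combinations of accepted vectors are accepted. Since the output is feasible, $g$ and $-g$ are never both accepted.

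In the current state, for each voter $i$ there is an accepted difference of candidates $u_i$ with
$$\langle\theta_i,u_i\rangle<0. \tag{1}$$

Our basic operation is to *probe* a vector.

**Lemma 3.2.** *Consider a state, a vector $g$, and a finite nonempty set $\Theta$ of representations of the state's instance. Suppose that each voter has the same nonzero sign on $g$ in all members of $\Theta$. Adding two duplicates of $s$ leads to a state in which:*

1. *every member of $\Theta$ is still a representation;*
2. *every previously accepted vector is still accepted;*
3. *$g$ or $-g$ is accepted, and it is $g$ if all voters are positive on $g$.*

To see this, add $p=s+\varepsilon_1g$ and then $q=s+\varepsilon_2g$, with $\varepsilon_2<\varepsilon_1$. Take each $\varepsilon_j$ small enough for stability to apply and for $(*)$ to apply to all of $\Theta$. This gives the first claim. Both alternatives in Definition 2.3 preserve the order of the existing candidates other than $s$, which gives the second. Finally, $p-q$ is a positive multiple of $g$, and the output must order $p$ and $q$. If all voters are positive on $g$, then PO places $p$ above $q$.

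The next two lemmas, proved in Appendix A, complete the argument.

**Lemma 3.3.** *Starting from a state that satisfies (1), at most $\lceil\log_2(2n+1)\rceil$ probes lead to a state that is still represented by $\boldsymbol\theta$ and accepts vectors $g,h$ such that*
$$\langle\theta_i,g\rangle<0\quad\text{or}\quad\langle\theta_i,h\rangle<0\qquad\text{for every }i\in V. \tag{2}$$

**Lemma 3.4.** *Suppose that a state has a representation $\boldsymbol\theta$ that does not span $\mathbb R^d$, and accepts vectors $g,h$ that satisfy (2). Then two more probes lead to a state that accepts both a vector and its negative.*

No such state exists, so we have a contradiction. ∎

The proof adds at most $2\lceil\log_2(2n+1)\rceil+5$ duplicates. All of them can be arbitrarily close to a single original candidate of our choice.

### 3.2 Approximately Stable Rules

In the proof above, the comparison that a PO rule is forced to change may involve earlier duplicates. One could hope for a rule that compromises while changing very few comparisons among the original candidates. We rule this out when the candidates are affinely independent and numerous relative to the voters. In that case every ranking of the original candidates is feasible, so linearity imposes no restriction until the duplicates arrive.

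**Theorem 3.5.** *Let $0<\delta\le1/2$, and let $I$ have $m\ge20n^2/\delta^2$ affinely independent candidates. Suppose that a ranking $\tau$ disagrees with each voter on at least $\delta m^2$ pairs, and fix $c\in C$. One can add $m-1$ candidates arbitrarily close to $c$, and extend the voters' rankings feasibly with $c$ and the new candidates consecutive, so that the following holds. Every feasible Pareto optimal ranking of the new instance disagrees with $\tau$ on at least*
$$\frac1{1600}\Big(\frac\delta n\Big)^4m^2$$
*pairs of original candidates.*

The proof is in Appendix A.3. It finds a prefix of each voter's ranking such that every nonempty union of these prefixes is far from being a prefix of $\tau$. The duplicates then force one of the unions to the top.

Consequently, fix $n$ and consider affinely independent instances with $m\to\infty$. If duplicates can reverse only a vanishing fraction of a PO rule's comparisons, then its output agrees with a single voter on all but a vanishing fraction of the pairs.

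### 3.3 Clone-Independent Rules

Theorem 3.1 leaves the rule free to choose which voter to copy. We now consider clones in the sense of Tideman [18]. A *clone set* is a set of candidates that are consecutive in every voter's ranking, regardless of their distances.

A *randomized rule* maps each instance $I$ to a distribution over feasible rankings. We write $P_I(a\succ b)$ for the probability that it places $a$ above $b$. It satisfies PO if its support does.

**Definition 3.6 (Approximate independence of clones).** For $\beta\ge0$, a randomized rule is *$\beta$-independent of clones* if deleting some, but not all, members of a clone set $K$ changes $P_I(a\succ b)$ by at most $\beta$, for all $a,b\notin K$.

A *unanimous loser* is a candidate that every voter ranks last. In RLHF, an empty or garbled response may play this role.

**Theorem 3.7.** *There is an absolute constant $M$ with the following property. Let $d\ge3$, and consider a randomized rule that satisfies PO and is $\beta$-independent of clones. There are weights $w_1,\dots,w_n\ge0$ summing to one such that, for every instance $I$ with a unanimous loser and all distinct $a,b\in C$,*
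$$\Big|P_I(a\succ b)-\sum_{i:\ a\succ_{\sigma_i}b}w_i\Big|\le M\beta .$$
*In particular, if the rule is deterministic and $\beta=0$, there is one voter whose ranking it returns on all such instances.*

The proof is in Appendix A.4. Conversely, returning $\sigma_i$ with a fixed probability $w_i$ satisfies PO and is $0$-independent of clones. For $\beta=0$, the theorem therefore characterizes the pairwise probabilities that the two axioms allow on these instances.

## 4 A Stable Rule That Compromises

We now show that the obstruction of Theorem 3.1 disappears when the voters span the feature space and the data are rich enough. The rule can then find a vector that no future candidate will contradict.

Call $\theta^*$ *safe* for $I$ if $\langle\theta^*,v\rangle>0$ whenever some representation of $I$ has $\langle\theta_i,v\rangle>0$ for all $i$. Call a feasible ranking *anchored* if it is a voter's ranking or is weakly induced by a safe vector.

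**Lemma 4.1.** *Anchored rankings are Pareto optimal. If $I'$ extends $I$ by one candidate, then every anchored ranking of $I$ extends to an anchored ranking of $I'$.*

*Proof.* Both claims are immediate for a voter's ranking. Let $\tau$ be weakly induced by a safe vector $\theta^*$. If all voters prefer $a$ to $b$, then $\langle\theta^*,a-b\rangle>0$, so $a\succ_\tau b$.

Every representation of $I'$ represents $I$, so $\theta^*$ is safe for $I'$. The closure of $R^\tau$ is the union of the closures of $R^{\tau'}$ over the finitely many feasible extensions $\tau'$ of $\tau$. One of these closures contains $\theta^*$. ∎

We define the *anchored mean rule* recursively. For each feasible ranking $\sigma$, fix a unit vector $\psi(\sigma)\in R^\sigma$. Whenever several rankings qualify below, choose the first in a fixed order on permutations of the list.

1. If $m\ge3$ and the last candidate is within distance $2^{-m}$ of an earlier one, run the rule without the last candidate and return an anchored extension of the result.
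2. Otherwise, let $\bar\psi=\frac1n\sum_i\psi(\sigma_i)$. If $\bar\psi$ is safe, return a feasible ranking that it weakly induces. If it is not safe, return a ranking submitted by a voter.

**Theorem 4.2.** *The anchored mean rule is resolute and anonymous, and it satisfies PO and stability.*

*Moreover, suppose that the voters rank by unit vectors $\theta_1,\dots,\theta_n$ that span $\mathbb R^d$, and that the candidates are the first $m$ terms of an i.i.d. standard Gaussian sequence. Almost surely, for all large $m$, the output is weakly induced by a vector $\bar\psi_m$, and $\bar\psi_m\to\bar\theta=\frac1n\sum_i\theta_i$.*

*Proof.* By Lemma 4.1 and induction on $m$, the rule is well defined and its output is anchored. It therefore satisfies PO. Its definition is symmetric in the voters. A sufficiently close duplicate triggers the first step, which gives stability.

For the second part, the probability that the $m$th candidate triggers the first step is $O(m2^{-m})$. By the Borel–Cantelli lemma, the second step is almost surely used for all large $m$. Let $\bar\psi_m$ be the mean computed there.

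Let $\rho_m$ be the supremum of $\|\psi-\theta_i\|$ over all voters $i$ and all unit vectors $\psi\in R^{\sigma_i}$. The candidates are almost surely dense in $\mathbb R^d$. Hence $\theta_i$ is the only unit vector that weakly induces voter $i$'s ranking for every $m$. By compactness, $\rho_m\to0$, and so $\bar\psi_m\to\bar\theta$.

It remains to show that $\bar\psi_m$ is eventually safe. Since the $\theta_i$ span $\mathbb R^d$, there is $\kappa>0$ such that $\max_i|\langle\theta_i,v\rangle|\ge\kappa$ for all unit vectors $v$. Suppose that all voters are positive on a unit vector $v$ in some representation. Then $\langle\theta_i,v\rangle\ge-\rho_m$ for all $i$. Once $\rho_m<\kappa$, some $i$ must therefore have $\langle\theta_i,v\rangle\ge\kappa$. It follows that
$$\langle\bar\psi_m,v\rangle\ge\langle\bar\theta,v\rangle-\rho_m\ge\kappa/n-2\rho_m,$$
which is positive for large $m$. ∎

**Corollary 4.3.** *Let $d\ge2$. There is a PO and stable rule that, on some instance, outputs a ranking submitted by no voter if and only if $n\ge d$.*

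*Proof.* If $n<d$, every instance is flat, and Theorem 3.1 applies.

If $n\ge d$, take each $\theta_i$ to be a standard basis vector, using every basis vector at least once. Then $\bar\theta$ is not a multiple of any $\theta_i$. By density, for each $i$ there are almost surely candidates $a,b$ with $\langle\bar\theta,a-b\rangle>0>\langle\theta_i,a-b\rangle$. By Theorem 4.2, for large $m$ the anchored mean rule disagrees with each voter on her pair. ∎

## 5 Discussion

Our results limit the program of converting voting rules into linear ones. With fewer voters than features, a conversion that keeps both PO and stability can do no more than select a voter. This regime includes the setting of Hollender and Kraiczy [12], in which the voters are a few written principles acting on a high-dimensional embedding. A designer in this regime can select or sample a representative voter, accept some sensitivity to duplicates, or relax PO.

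Another option is to change the input. We follow [8] in assuming that voters report exact rankings, even of very close candidates, and report nothing else. If the vectors $\theta_i$ themselves were known, their average would respect unanimity and would not depend on the candidates at all. It would be valuable to know how much cardinal information suffices, and what remains of our results under noisy comparisons.

One may also enlarge the reward class. Appendix B shows that, for $d\ge4$, no class of bounded capacity containing the linear functions reconciles PO, PMC and stability. We do not know how far the stronger conclusion of Theorem 3.1 extends to nonlinear classes.

Finally, the anchored mean rule serves to establish the threshold. It uses the order in which candidates arrive, and we make no claim about its running time. An efficient rule with the same guarantees remains to be found. So does an exact description of the possible outputs on each instance that is not flat.

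## A Deferred Proofs

### A.1 Proof of Lemma 3.3

Say that voter $i$ *rejects* a vector $g$ if $\langle\theta_i,g\rangle<0$. Let $u=u_1$. It is accepted, and since it is a difference of candidates, $\langle\theta_i,u\rangle\ne0$ for all $i$.

For a vector $y$, define
$$t_i=-\frac{\langle\theta_i,y\rangle}{\langle\theta_i,u\rangle},\qquad g_t=y+tu,\qquad\text{so that}\qquad\langle\theta_i,g_t\rangle=(t-t_i)\langle\theta_i,u\rangle.$$
Choose $y$ so that $t_i=t_j$ only when $\theta_i$ and $\theta_j$ are scalar multiples of each other. This excludes only finitely many hyperplanes.

Next choose $\eta>0$ so small that, whenever $t_j\ne t_i$, voter $j$ has the same sign on $g_{t_i}+\eta u_i$ as on $g_{t_i}$. By (1), voter $i$ rejects $g_{t_i}+\eta u_i$. We can therefore choose $r>0$ so small that:

- (a) the intervals $[t_i-r,t_i+r]$ around distinct values $t_i$ are disjoint;
- (b) each voter $i$ rejects $g_{t_i+r}+\eta u_i$;
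- (c) if $t_j\ne t_i$, then voter $j$ has the same sign on $g_{t_i+r}+\eta u_i$ as on $g_{t_i}$.

Set $g_{-\infty}=-u$ and $g_{+\infty}=u$. List $-\infty$, the numbers $t_i\pm r$, and $+\infty$ in increasing order. There are at most $2n+2$ entries, and no $\theta_i$ is orthogonal to any of the corresponding vectors. Both $-g_{-\infty}$ and $g_{+\infty}$ are accepted.

Run a binary search on this list, using Lemma 3.2 with $\Theta=\{\boldsymbol\theta\}$. After at most $\lceil\log_2(2n+1)\rceil$ probes, we have consecutive entries $\alpha<\alpha'$ such that $-g_\alpha$ and $g_{\alpha'}$ are accepted. Put $h=-g_\alpha$.

A voter $j$ with $t_j\notin(\alpha,\alpha')$ has the same sign on $g_\alpha$ and $g_{\alpha'}$, so she rejects $h$ or $g_{\alpha'}$. A voter $j$ with $t_j\in(\alpha,\alpha')$ and $\langle\theta_j,u\rangle<0$ rejects $h$. If these cases cover all voters, take $g=g_{\alpha'}$.

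Otherwise some voter $i$ has $t_i\in(\alpha,\alpha')$ and $\langle\theta_i,u\rangle>0$. By (a), $\alpha=t_i-r$ and $\alpha'=t_i+r$. Take $g=g_{\alpha'}+\eta u_i$, which is accepted. There are three kinds of voters $j$.

- If $t_j\ne t_i$, then by (a) and (c) voter $j$ has the same sign on $g$ as on $g_\alpha$. She rejects $g$ or $h$.
- If $t_j=t_i$ and $\langle\theta_j,u\rangle<0$, she rejects $h$.
- If $t_j=t_i$ and $\langle\theta_j,u\rangle>0$, then $\theta_j$ is a positive multiple of $\theta_i$. By (b), she rejects $g$.

This proves (2). ∎

### A.2 Proof of Lemma 3.4

Let $z$ be a unit vector orthogonal to every $\theta_i$, and let $S=\{i:\langle\theta_i,g\rangle<0\}$. By (2), $\langle\theta_i,h\rangle<0$ for all $i\notin S$. We choose three positive constants in turn.

First, choose $\eta$ such that $\theta_i+tz$ induces voter $i$'s current ranking for all $i$ and all $|t|\le\eta$. This is possible because the cones are open.

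Second, choose $\delta$ such that, for all $i$,
$$\langle\theta_i-\eta z,\ z+\delta g\rangle<0\qquad\text{and}\qquad\langle\theta_i+\eta z,\ -z+\delta h\rangle<0.$$
This is possible because both expressions equal $-\eta$ at $\delta=0$.

Third, choose $t<\eta$ such that
$$\langle\theta_i+tz,\ z+\delta g\rangle<0\quad(i\in S),\qquad\langle\theta_i-tz,\ -z+\delta h\rangle<0\quad(i\notin S).$$
This is possible because at $t=0$ the expressions equal $\delta\langle\theta_i,g\rangle$ and $\delta\langle\theta_i,h\rangle$, respectively.

Define two representations:
$$\theta_i^+=\begin{cases}\theta_i+tz&i\in S,\\ \theta_i-\eta z&i\notin S,\end{cases}\qquad\qquad\theta_i^-=\begin{cases}\theta_i+\eta z&i\in S,\\ \theta_i-tz&i\notin S.\end{cases}$$
Under $\boldsymbol\theta^+$ all voters are negative on $z+\delta g$. Under $\boldsymbol\theta^-$ all voters are negative on $-z+\delta h$. In both, the voters in $S$ are positive on $z$ and the others are negative on $z$. We may therefore probe $z$ with $\Theta=\{\boldsymbol\theta^+,\boldsymbol\theta^-\}$.

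If $z$ is accepted, then so is $z+\delta g$. Probe $-(z+\delta g)$ with $\Theta=\{\boldsymbol\theta^+\}$. All voters are positive on this vector, so it is accepted too.

If $-z$ is accepted, then so is $-z+\delta h$. Probing its negative with $\Theta=\{\boldsymbol\theta^-\}$ gives the same conclusion. ∎

### A.3 Proof of Theorem 3.5

Let $L=\lceil4n/\delta\rceil$ and $k=\lfloor\delta m/(4Ln)\rfloor$. We have $L\le5n/\delta\le m$ and $\delta m/(4Ln)\ge\delta^2m/(20n^2)\ge1$. Hence $k\ge\delta^2m/(40n^2)$, and it suffices to force $k^2$ disagreements with $\tau$.

**Step 1: choosing prefixes.** Cut $\tau$, from top to bottom, into consecutive blocks $W_1,\dots,W_L$, each of size at most $2m/L$. Let $B_\ell=W_{\ell+1}\cup\dots\cup W_L$. Call $\ell$ *good* for voter $i$ if some prefix of $\sigma_i$ contains exactly $k$ members of $B_\ell$ and omits at least $nk$ members of $W_\ell$.

Suppose that $\ell$ is not good for $i$. We claim that $\sigma_i$ reverses at most $k|W_\ell|+nkm$ pairs in $W_\ell\times B_\ell$. This is clear if $|B_\ell|<k$. Otherwise, take a prefix with exactly $k$ members of $B_\ell$. It omits fewer than $nk$ members of $W_\ell$. Every reversed pair involves one of those $k$ members or one of the omitted candidates, which proves the claim.

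There are at most $m^2/L$ pairs within blocks, and each good index accounts for at most $2m^2/L$ pairs. A voter with fewer than $n$ good indices would therefore disagree with $\tau$ on at most
$$\frac{m^2}L+(n-1)\frac{2m^2}L+km+Lnkm<\frac{2nm^2}L+2Lnkm\le\delta m^2$$
pairs. So every voter has at least $n$ good indices. Choose distinct good indices $\ell_1,\dots,\ell_n$, with corresponding prefixes $A_1,\dots,A_n$.

For nonempty $S\subseteq V$, let $U_S=\bigcup_{i\in S}A_i$, and let $j\in S$ have the largest index $\ell_j$. For every other $i\in S$ we have $W_{\ell_j}\subseteq B_{\ell_i}$, so $A_i$ contains at most $k$ members of $W_{\ell_j}$. Thus $U_S$ omits at least $nk-(n-1)k=k$ members of $W_{\ell_j}$. It also contains at least $k$ members of $B_{\ell_j}$. Any ranking with prefix $U_S$ therefore disagrees with $\tau$ on at least $k^2$ pairs.

**Step 2: choosing parameter vectors.** Let $E$ be the span of the differences of candidates, which has dimension $m-1$. Let $G$ be the set of $\theta\in E$ that, for some nonempty $S$, score every member of $U_S$ strictly above every member of $C\setminus U_S$. This set is open in $E$ and closed under positive scaling.

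Put $\gamma=1/(2n)$. For each $i$, choose a function $b_i:C\to[0,1]$ that strictly decreases along $\sigma_i$, and define
$$\varphi_i(x)=\mathbf 1[x\in A_i]+\gamma^{n+1}b_i(x).$$
By affine independence, some $\theta_i\in E$ has $\langle\theta_i,x\rangle=\varphi_i(x)$ on $C$, up to an additive constant. Since $A_i$ is a prefix of $\sigma_i$, we have $\theta_i\in R^{\sigma_i}$.

We claim that $\sum_i\lambda_i\theta_i\in G$ for every nonzero $\lambda\ge0$. Scale so that $\max_i\lambda_i=1$. At most $n-1$ weights are smaller than $1$, so for some $t\in\{1,\dots,n\}$ the interval $(\gamma^{t+1},\gamma^t]$ contains no weight. Let $S=\{i:\lambda_i>\gamma^t\}$. For $x\in U_S$ and $y\in C\setminus U_S$,
$$\sum_i\lambda_i\varphi_i(x)>\gamma^t\ge n\gamma^{t+1}+n\gamma^{n+1}\ge\sum_i\lambda_i\varphi_i(y),$$
as claimed.

**Step 3: adding duplicates.** The convex hull of the $\theta_i$ is a compact subset of $G$, and $n\le m-1$. Pad the list $\theta_1,\dots,\theta_n$ with copies of $\theta_1$ to length $m-1$. A small perturbation then gives a basis $\psi_1,\dots,\psi_{m-1}$ of $E$ whose convex hull lies in $G$, with $\psi_i\in R^{\sigma_i}$ for $i\le n$. Let $v_1,\dots,v_{m-1}\in E$ be the dual basis.

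Give voter $i$ the vector $\psi_i+\rho\sum_jj\psi_j$, for a small $\rho>0$. It lies in $R^{\sigma_i}$, and its inner products with the $v_j$ are positive and distinct. Add the candidates $c+\varepsilon v_j$ for $j=1,\dots,m-1$. For small $\varepsilon$, every voter ranks them without ties and directly above $c$.

Suppose that $\theta^*$ induces a Pareto optimal ranking of the new instance. All differences of candidates lie in $E$, so we may assume $\theta^*\in E$. By PO, $\langle\theta^*,v_j\rangle>0$ for every $j$. Hence
$$\theta^*=\sum_j\langle\theta^*,v_j\rangle\,\psi_j\in G.$$
Its ranking of $C$ has some $U_S$ as a prefix, and Step 1 completes the proof. ∎

### A.4 Proof of Theorem 3.7

Write $x\approx y$ if $|x-y|$ is at most an absolute constant times $\beta$. We chain this relation only a bounded number of times.

Fix $S\subseteq V$. For noncollinear $a,b,z$, consider an instance on these three candidates in which exactly the voters in $S$ prefer $a$ to $b$. Let $q^+(a,b;z)$ be the probability of $a\succ b$ when everyone ranks $z$ first. Let $q^-(a,b;z)$ be this probability when everyone ranks $z$ last. The order of the list is suppressed in this notation; in each construction below, new candidates are appended to the existing list.

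**Step 1: passing from one pair to another.** We claim that if $a,b,a',b'$ are affinely independent, $y\in\{a,b\}$ and $z\in\{a',b'\}$, then
$$|q^-(a,b;z)-q^+(a',b';y)|\le2\beta. \tag{3}$$

Introduce two more candidates, $o=(b+b')/2$ and $o'=o+(a'-b')-(a-b)$. Let $s_i=1$ for $i\in S$ and $s_i=-1$ otherwise. For either $\xi\in\{1,-1\}$, affine independence gives vectors $\theta_i$ with
$$\langle\theta_i,b-b'\rangle=100,\qquad\langle\theta_i,a-b\rangle=2s_i,\qquad\langle\theta_i,a'-b'\rangle=2s_i+\xi.$$
In the resulting instance, everyone ranks $\{a,b\}$ above $\{o,o'\}$, and $\{o,o'\}$ above $\{a',b'\}$. Exactly the voters in $S$ prefer $a$ to $b$, and the same voters prefer $a'$ to $b'$.

The bottom four candidates form a clone set. Deleting all of them except $z$ shows that $P(a\succ b)$ is within $\beta$ of $q^-(a,b;z)$. The top four also form a clone set, so $P(a'\succ b')$ is within $\beta$ of $q^+(a',b';y)$. Neither reduced instance depends on $\xi$.

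If $\xi=1$, everyone prefers $o'$ to $o$. By PO, any vector $\theta^*$ that induces an output satisfies $\langle\theta^*,a'-b'\rangle>\langle\theta^*,a-b\rangle$. Hence $P(a'\succ b')\ge P(a\succ b)$. For $\xi=-1$ the reverse inequality holds. Together these give (3).

**Step 2: only the coalition matters.** Let $a,b,z$ be noncollinear. Since $d\ge3$, for generic points $x_1,x_2,x_3$ we can apply (3) three times:
$$q^+(a,b;z)\approx q^-(x_1,z;b)\approx q^+(x_2,b;x_1)\approx q^-(x_3,x_1;x_2).$$
The last instance has the list $x_1,x_2,x_3$, whatever the first one was. Any two starting instances admit a common choice of these points. Hence all values of $q^+$ for the coalition $S$ are within $12\beta$ of one another. Let $p(S)$ be one of them. By PO, $p(\emptyset)=0$ and $p(V)=1$.

Now let $I$ have a unanimous loser $z$, and let $S$ be the set of voters who prefer $a$ to $b$. We claim that
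$$P_I(a\succ b)\approx p(S). \tag{4}$$
If $z\in\{a,b\}$, this follows from PO. Otherwise, use $(*)$ to add a duplicate $z'=z+\varepsilon(a-b)$, obtaining an instance $I'$. The set $\{z,z'\}$ is a clone set, and every feasible ranking orders $z',z$ as it orders $a,b$. Thus
$$P_I(a\succ b)\approx P_{I'}(a\succ b)=P_{I'}(z'\succ z).$$
Use $(*)$ again to add a duplicate $y$ of $a$ that is not on the line through $z$ and $z'$. The candidates other than $z$ and $z'$ form a clone set. Deleting $y$ from it gives $I'$, and deleting all of it except $y$ leaves the three candidates $z',z,y$. Therefore $P_{I'}(z'\succ z)\approx q^+(z',z;y)\approx p(S)$, which proves (4).

**Step 3: additivity.** Partition $V$ into three possibly empty sets $S_1,S_2,S_3$. Let $\mathbf 1=e_1+e_2+e_3$, and consider the candidates
$$0,\qquad-2\cdot\mathbf 1,\qquad e_j,\qquad g_j=2e_j-\mathbf 1,\qquad h_j=3e_j-\mathbf 1\qquad(j=1,2,3).$$
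Give the voters in $S_j$ the vector $9e_j+\mathbf 1$, slightly perturbed to remove ties. Then $-2\cdot\mathbf 1$ is a unanimous loser, and everyone prefers each $e_j$ to $0$. Exactly the voters in $S_j$ prefer $g_j$ to $0$, and the same holds for $h_j$.

The sum of any two of the $g_j$ is $-2e_\ell$, where $\ell$ is the remaining index. By PO, at most one $g_j$ is ranked above $0$ in any output. Since $h_1+h_2+h_3=0$, at least one $h_j$ is ranked above $0$ in any output. Taking expectations and using (4), we obtain
$$p(S_1)+p(S_2)+p(S_3)\approx1.$$
For disjoint $S$ and $T$, apply this to the partitions $(S,\,T,\,V\setminus(S\cup T))$ and $(S\cup T,\,\emptyset,\,V\setminus(S\cup T))$. It follows that $p(S\cup T)\approx p(S)+p(T)$.

**Step 4: the weights.** We use the following theorem of Kalton and Roberts [14]. Let $p$ be a real function on an algebra of sets, with $p(\emptyset)=0$ and $|p(S\cup T)-p(S)-p(T)|\le\Delta$ for all disjoint $S,T$. Then there is an additive set function $\mu$ with $|p(S)-\mu(S)|\le45\Delta$ for all $S$.

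Here $\Delta=O(\beta)$. Since $p\ge0$, the negative values among the $\mu(\{i\})$ have total magnitude $O(\beta)$. Also $\mu(V)\approx1$. If $\beta$ is below a suitable absolute constant, then setting the negative values to zero and normalizing changes each $\mu(S)$ by $O(\beta)$. Together with (4), this gives the weights $w_i$. For larger $\beta$ the bound is trivial once $M$ is large enough.

If the rule is deterministic and $\beta=0$, then each $w_i=p(\{i\})$ is $0$ or $1$. So one voter has all the weight. ∎

## B Beyond Linear Rewards

Let $\mathcal H$ be a class of functions from $\mathbb R^d$ to $\mathbb R$. In this appendix a ranking, whether a voter's or an output, is *feasible* if some member of $\mathcal H$ induces it without ties. Definitions 2.1 and 2.3 apply unchanged.

Say that $\mathcal H$ has *bounded capacity* if, for some $N$, no $N$ disjoint pairs of points can be strictly ordered in all $2^N$ ways by members of $\mathcal H$. Polynomials of bounded degree have this property. So do ReLU networks of any fixed architecture, since the difference of two evaluations is computed by a network of twice the size, and such networks have finite VC dimension [4].

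**Theorem B.1.** *Let $d\ge4$ and $n=3$. If $\mathcal H$ has bounded capacity and contains the linear functions, then no rule satisfies PO, PMC and stability.*

*Proof.* Suppose that $f$ satisfies all three, and take $N\ge4$ as in the definition of bounded capacity. For $k=1,\dots,N$, let
$$c_k=ke_1,\qquad v_k=e_2+ke_3+k^2e_4,\qquad c_k'=c_k+\varepsilon_kv_k.$$
We choose the $\varepsilon_k$ in order. There are finitely many instances on the list $c_1,\dots,c_N,c_1',\dots,c_{k-1}'$. Take $\varepsilon_k$ small enough that stability applies to adding $c'_k$ for all of these instances, all their outputs, and all sets $S$.

For $x\in\{+,-\}^N$, let $\sigma(x)$ rank the blocks $\{c_k,c_k'\}$ by decreasing $k$, with $c_k'$ above $c_k$ exactly when $x_k=+$. Let $X$ be the set of $x$ for which $\sigma(x)$ is feasible. Call a partial sign pattern *extendable* if some member of $X$ agrees with it.

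By bounded capacity, $X\ne\{+,-\}^N$. On the other hand, any three of the $v_k$ are linearly independent. Generic linear functions with a large first coefficient therefore show that every pattern on at most three coordinates is extendable.

Let $k$ be the least index for which some pattern on $\{1,\dots,k\}$ is not extendable. Restrict that pattern to a minimal nonextendable pattern $x$, defined on a set $D$. Then $k\in D$ and $|D|\ge4$. Choose distinct $j_1,j_2,j_3\in D\setminus\{k\}$. By minimality, for each voter $i$ there is $x^i\in X$ that agrees with $x$ on $D\setminus\{j_i\}$.

Let $I_t$ be the instance on $c_1,\dots,c_N,c_1',\dots,c_t'$ in which voter $i$ submits the restriction of $\sigma(x^i)$. The majority relation of $I_{k-1}$ is a ranking by blocks. It is feasible, because every pattern on the first $k-1$ coordinates is extendable. It also agrees with $x$ on $D\setminus\{k\}$, because at most one voter dissents on each of those coordinates. By PMC, it is the output on $I_{k-1}$.

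Apply stability successively to reach an output on $I_N$. Duplicating $c_t$ for $t\ge k$ preserves the order of $c_j$ and $c_j'$ for every $j<k$. By PO, the final output keeps the blocks in order, so it equals $\sigma(x')$ for some $x'\in X$. All three voters agree with $x$ at coordinate $k$, so PO also gives $x'_k=x_k$. Thus $x'$ extends $x$, a contradiction. ∎
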